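# Turnpike and chaos in an aggregative model with heterogeneous agents and several types of elastic labor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how far the turnpike theorem of Le Van, Nguyen and Vailakis (2007) extends when consumers supply different types of labor. Utility and production functions are smooth and concave, Inada conditions hold, and leisure is normal. A technology yields the turnpike property for all such preferences, discount factors, welfare weights and depreciation rates if and only if its second derivatives satisfy an explicit condition. Under constant returns, complementarity between capital and each type of labor implies this condition when there are at most two types. The number two is sharp. With three types and any discount factor $\beta$, every smooth interval map with slope below $\beta^{-1/2}$ in absolute value is, after rescaling, the optimal policy on a small interval for a suitable technology of this kind and suitable weights. All consumers can be given the utility function $\sqrt c+\sqrt l$.

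## 1. Introduction

Aggregative growth models usually add up the hours of all workers into a single input. This is a strong restriction in models whose purpose is to study differences among agents. It is natural to ask which of their long-run conclusions depend on it.

Le Van and Vailakis (2003) prove that optimal capital converges in a one-sector economy whose consumers discount the future at different rates. Le Van, Nguyen and Vailakis (2007), henceforth LNV, extend the result to elastic labor supply. Their main hypotheses are that leisure is normal, that the production function is homogeneous, and that capital raises the marginal product of labor. They show that the indirect utility function is then supermodular, a property whose link with monotone dynamics is familiar from Benhabib and Nishimura (1985).

Later work has explored the role of preferences, with one consumer and one type of labor. By choosing the utility function appropriately, Kamihigashi (2015) obtains multiple steady states, and Sorger (2018) obtains cycles and chaos. Iwasa and Sorger (2018) show that cycles in that model require leisure to be inferior. In general reduced-form models, by contrast, very diverse policy functions can be optimal (Boldrin and Montrucchio, 1986; Mitra and Sorger, 1999).

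Here we keep leisure normal and examine the technology. We allow $n$ types of labor and any smooth concave production function satisfying Inada conditions. There are three results.

First, we characterize the technologies for which the turnpike theorem holds in every economy (Propositions 2 and 3). The condition is that, along arbitrary upward-sloping labor supply curves, an increase in capital reduces the employment of no type. For $n=1$, this shows that the complementarity assumption of LNV is necessary and that homogeneity is not needed.

Second, consider technologies that are homogeneous of degree $\alpha\le1$ and in which capital complements each type of labor. The theorem holds for all of them exactly when $n=1$, or $n=2$ and $\alpha=1$ (Proposition 4). Under constant returns it therefore survives a division of workers into skilled and unskilled, but not a division into three groups.

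Third, the failure with three groups is severe. Every smooth reduced form with a negative definite Hessian can be reproduced on a small interval of capital stocks, up to rescaling and terms that leave the Euler equations unchanged (Proposition 5). Only the technology and the welfare weights are chosen. The three consumers have the same discount factor and the same utility function $\sqrt c+\sqrt l$. As a consequence, cycles and chaos occur at every discount factor with separable, homothetic preferences.

The supermodularity proof of LNV uses the special form of a Hessian matrix in which all hours are perfect substitutes (their Claim 1). It treats consumers who do not work by an approximation. That matrix structure is unavailable here. We compare pairs of allocations instead, which covers corner solutions directly.

Section 2 sets out the assumptions. Section 3 studies the planner's problem, and Section 4 contains the main results. The longer proofs are in two appendices.

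## 2. The model

There are $m$ consumers and $n$ types of labor. Consumer $i$ has one unit of time, a discount factor $\beta_i\in(0,1)$, and a period utility $u^i(c_i,l_i)$ from consumption and leisure. He supplies labor of type $j(i)$. Each type $j$ is supplied by $m_j\ge1$ consumers, and its employment is

$$L_j=\sum_{i:\,j(i)=j}(1-l_i).$$

We write $L=(L_1,\dots,L_n)$ and $\bar L=(m_1,\dots,m_n)$. Output is $F(k,L)$, the depreciation rate is $\delta\in(0,1)$, and $f(k,L)=F(k,L)+(1-\delta)k$.

The following assumptions are maintained throughout.

**Assumption U1.** $u^i$ is continuous and concave on $\mathbb R^2_+$, and vanishes at the origin. On $\mathbb R^2_{++}$ it is $C^2$ and strictly concave, with positive partial derivatives.

**Assumption U2.** $u^i_c(0+,l)=u^i_l(c,0+)=+\infty$ for all $c,l>0$.

**Assumption U3.** Leisure is normal: $u^i_{cc}/u^i_c\le u^i_{cl}/u^i_l$ on $\mathbb R^2_{++}$.

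**Assumption F1.** $F:\mathbb R^{1+n}_+\to\mathbb R_+$ is continuous and concave, and vanishes at the origin. On $\mathbb R^{1+n}_{++}$ it is $C^2$ and strictly concave in $k$, with positive partial derivatives.

**Assumption F2.** $F$ has no supergradient at any nonzero boundary point of $\mathbb R^{1+n}_+$. For every $L\gg0$, $F_k(k,L)\to0$ as $k\to\infty$.

**Remark 1.** The first part of F2 is an Inada condition. It means that $F$ has infinite slope along any segment leading from a nonzero boundary point into the interior (Rockafellar, 1970, Theorem 23.3).

For $n=1$, our assumptions follow from those of LNV. They also require that $u^i_{cl}$ have a constant sign, and they impose a further condition on utilities that vanish on both axes. We need neither restriction, and the utilities in our counterexamples satisfy both.

## 3. Planner's problem

Given nonzero weights $\lambda\in\mathbb R^m_+$ and $k_0>0$, the planner solves

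$$\max\sum_i\lambda_i\sum_{t\ge0}\beta_i^t\,u^i(c_{i,t},l_{i,t})\quad\text{s.t.}\quad\sum_ic_{i,t}+k_{t+1}\le f(k_t,L_t),\tag{P}$$

with $c_{i,t}\ge0$, $l_{i,t}\in[0,1]$ and $k_t\ge0$.

**Definition 1.** The technology $F$ has the *turnpike property* if, for every population satisfying U1–U3 and all discount factors, weights and depreciation rates, there is $k^s>0$ such that the optimal capital path from every $k_0>0$ converges to $k^s$.

Let $\beta=\max\{\beta_i:\lambda_i>0\}$ and $\lambda_{i,t}=\lambda_i(\beta_i/\beta)^t$. We also allow $t=\infty$, with $\lambda_{i,\infty}=\lim_t\lambda_{i,t}$ and $\infty+1=\infty$. This index refers to the stationary problem in which only the most patient consumers carry weight.

For $0\le y\le f(k,\bar L)$, the indirect utility function is

$$V_t(k,y)=\max\Big\{\sum_i\lambda_{i,t}u^i(c_i,l_i):\ \sum_ic_i+y\le f(k,L)\Big\}.$$

### 3.1. Preliminary results

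Fix $t\le\infty$. For $p,w>0$, consumer $i$ *demands* $(c,l)$ at $(p,w)$ if this bundle maximizes $\lambda_{i,t}u^i(c,l)-p(c+wl)$ on $\mathbb R_+\times[0,1]$.

**Lemma 1.**

(i) *At most one bundle is demanded at $(p,w)$. It is either zero or strictly positive.*

(ii) *If $(c,l)$ is demanded at $(p,w)$ and $(c',l')$ at $(p',w')$, with $p'\le p$ and $w'\le w$, then $l'\ge l$.*

**Proof.** See Appendix A. □

An allocation $(c_i,l_i)_i$ is *supported* at $k>0$ by $p>0$ if it maximizes

$$\sum_i\lambda_{i,t}u^i(c_i,l_i)+p\Big[f(k,L)-\sum_ic_i\Big].$$

Such an allocation has $L\gg0$. Otherwise, multiplying every bundle by $1-\theta$ would cost $O(\theta)$ in utility, while by F2 output would rise at an infinite rate.

Put $w_j=F_{L_j}(k,L)$. By concavity, an allocation with $L\gg0$ is supported by $p$ if and only if each consumer demands his bundle at $(p,w_{j(i)})$. Lemma 1(ii) then gives the following comparison. If two allocations are supported, for the same weights, at $k$ by $p$ and at $k'$ by $p'\le p$, then

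$$L'_j>L_j\ \Longrightarrow\ w'_j>w_j\qquad\text{for every }j.\tag{1}$$

Suppose next that an allocation is supported at $k$ by $p$, and that $y=f(k,L)-\sum_ic_i\ge0$. The welfare gain from moving to any allocation feasible at $(k+\Delta k,y+\Delta y)$ is at most $p(\sum_i\Delta c_i-w\cdot\Delta L)\le p(f_k\Delta k-\Delta y)$. Hence the allocation attains $V_t(k,y)$, and

$$\big(pf_k(k,L),\,-p\big)\in\partial V_t(k,y),\tag{2}$$

where $\partial$ denotes the set of supergradients.

Fix $A\ge k_0$ with $f(A,\bar L)\le A$. By F2, every large $A$ will do. Feasible stocks and consumptions then lie in $[0,A]$.

**Lemma 2.** *There are $\underline p>0$ and a function $r$ with $r(0+)=+\infty$, both independent of $t\le\infty$, with the following property. If an allocation with $\sum_ic_i\le f(k,L)$ is supported at $k\in(0,A]$ by $p$, then $p\ge\underline p$ and $f_k(k,L)\ge r(k)$.*

**Proof.** See Appendix A. □

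### 3.2. Value function–Support prices–Optimal policy

Let $W_t(k)$ be the maximum of $\sum_{s\ge0}\beta^sV_{t+s}(k_s,k_{s+1})$ over feasible paths from $k$. The usual compactness argument in the product topology shows that the maximum is attained and that $W_t$ is upper semicontinuous. The function $W_t$ is concave and nondecreasing, and it is positive and continuous on $(0,\infty)$. Since the weights converge, $W_t\to W_\infty$ uniformly on $[0,A]$. The Bellman equation is

$$W_t(k)=\max\Big\{\sum_i\lambda_{i,t}u^i(c_i,l_i)+\beta W_{t+1}(y):\ \sum_ic_i+y\le f(k,L),\ y\ge0\Big\}.\tag{3}$$

We obtain support prices in the manner of Weitzman (1973).

**Lemma 3.** *For $t\le\infty$ and $k>0$, problem (3) has a unique solution, and its next stock $\varphi_t(k)$ is positive. For every $\xi\in\partial W_t(k)$, the optimal allocation is supported by some $p$ such that*

$$\xi=pf_k(k,L),\qquad p/\beta\in\partial W_{t+1}(\varphi_t(k)).$$

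**Proof.** Treat the current stock as an additional choice variable, bought at the price $\xi$. Every solution of (3), together with $k$, solves this concave program. Slater's condition holds, so there is a multiplier $p$, which is positive by nonsatiation. Maximizing the Lagrangian in the allocation, the current stock and $y$ gives the support property and the two displayed relations.

The set of solutions is convex, and each bundle is zero or strictly positive. Strict concavity therefore determines the bundles of consumers with positive weight. The other bundles are zero, and the binding constraint determines $y$.

By Lemma 2, $\xi\ge\underline p\,r(k)$ for $k\le A$. Thus every $W_t$ has infinite slope at zero. Since $\partial W_{t+1}(y)$ is nonempty, $y>0$. □

**Remark 2.** We shall also use the standard converse. Suppose that all discount factors equal $\beta$, so that $V_t=V$. A feasible path is optimal if $(p_{t-1}/\beta,-p_t)\in\partial V(k_t,k_{t+1})$ for all $t\ge0$, for some bounded sequence $(p_t)_{t\ge-1}$. Indeed, the discounted supergradient inequalities telescope, and feasible paths are bounded.

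## 4. Dynamic equilibrium properties

Let $F_{LL}$ be the Hessian of $F$ in $L$, and let $F_{Lk}$ be the vector $(F_{L_jk})_j$. The relevant restriction on the technology is the following.

**Condition (C).** For every $(k,L)\gg0$ and every diagonal matrix $D$ with positive diagonal entries $D_j$,

$$(D-F_{LL})^{-1}F_{Lk}\ge0.$$

The left side is the response of employment to capital when the supply price of type $j$ has slope $D_j$. Letting $D_j\to\infty$ for $j$ outside a set $J$ shows that (C) is inherited by subsets of types:

$$(D_J-F_{JJ})^{-1}F_{Jk}\ge0.\tag{4}$$

**Remark 3.** When $F_{LL}$ is negative definite, Cramer's rule shows that (C) amounts to the finitely many inequalities $-F_{JJ}^{-1}F_{Jk}\ge0$. This matrix condition appears, for a different purpose, in the work of Pang and Chandrasekaran (1985) on linear complementarity problems.

We first turn (C) into a comparison between two input vectors.

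**Lemma 4.** *Assume (C). Let $k'\ge k>0$ and $L,L'\gg0$, and let $w,w'$ be the corresponding marginal products of labor. If (1) holds, then $F_k(k',L')\le F_k(k,L)$, with strict inequality when $k'>k$.*

**Proof.** Let $J=\{j:L'_j\ne L_j\}$. If $J$ is empty, the claim follows from F1. Otherwise, hold the inputs outside $J$ fixed and suppress them from the notation. For $j\in J$, choose $D_j>0$ such that

$$g'_j:=w'_j-D_jL'_j\ \ge\ w_j-D_jL_j=:g_j.$$

If $L'_j>L_j$, a small $D_j$ works by (1). If $L'_j<L_j$, a large one works.

For $\kappa>0$ and $\gamma\in\mathbb R^J$, define

$$\pi(\kappa,\gamma)=\max_{X\in\mathbb R^J_+}\big\{F(\kappa,X)-\tfrac12X\cdot DX-\gamma\cdot X\big\}.\tag{5}$$

The maximizer $X(\kappa,\gamma)$ exists and is unique, because $F$ is concave and $D$ is positive definite. It is interior by F2, and $C^1$ by the Implicit Function Theorem. Consequently $\pi_\kappa=F_k(\kappa,X(\kappa,\gamma))$ is $C^1$, and

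$$\nabla_\gamma\pi_\kappa=-(D-F_{JJ})^{-1}F_{Jk}.\tag{6}$$

The maximand is strictly concave in $(\kappa,X)$ on the open orthant, so $\pi_\kappa$ is strictly decreasing in $\kappa$. None of this uses (C).

Under (C), the gradient (6) is nonpositive by (4). Since $X(k,g)=L_J$ and $X(k',g')=L'_J$,

$$F_k(k',L')=\pi_\kappa(k',g')\le\pi_\kappa(k,g')\le\pi_\kappa(k,g)=F_k(k,L).$$

The first inequality is strict if $k'>k$. □

**Proposition 1.** *Assume (C), and let $t\le\infty$. For $0<k<k'$ and $0\le y'<y\le f(k,\bar L)$,*

$$V_t(k',y)-V_t(k,y)\ \ge\ V_t(k',y')-V_t(k,y').\tag{7}$$

*The policy function $\varphi_t$ is nondecreasing.*

**Proof.** Let $\kappa\in(k,k')$. The static problems at $(\kappa,y)$ and $(\kappa,y')$ satisfy Slater's condition, so their solutions are supported by prices $p$ and $p'$. By (2) and concavity in the second argument, $p'\le p$. Hence (1) holds, and Lemma 4 gives $p'f_k(\kappa,L')\le pf_k(\kappa,L)$.

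By (2), the derivative of $V_t(\cdot,y')$ is therefore almost everywhere at most that of $V_t(\cdot,y)$. Integrate over $(k,k')$. The first integral equals the right side of (7), because $k$ is interior to the domain of the concave function $V_t(\cdot,y')$. The second is at most the left side, because $V_t(\cdot,y)$ is nondecreasing. This proves (7).

If $y'=\varphi_t(k')$ were smaller than $y=\varphi_t(k)$, then (7) would make $y'$ optimal from $k$ as well. This contradicts Lemma 3. □

**Proposition 2.** *Under (C), the technology has the turnpike property. The limit $k^s$ is the unique positive fixed point of $\varphi_\infty$. Individual bundles converge to their values in this steady state, and those of consumers with $\beta_i<\beta$ converge to zero.*

**Proof.** *Step 1: No optimal path from a positive stock tends to zero.* Applying Lemma 3 recursively gives support prices with $p_{t-1}=\beta p_tf_k(k_t,L_t)$. If $k_t\to0$, Lemma 2 implies $p_{t-1}\ge2p_t$ for large $t$. This contradicts $p_t\ge\underline p$. The same argument applies to the stationary problem.

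*Step 2: If $k_\nu\to k>0$ and $t_\nu\to\infty$, with $t_\nu=\infty$ allowed, then the solutions of (3) at $(t_\nu,k_\nu)$ converge to the solution at $(\infty,k)$.* These solutions are bounded, and every limit point is feasible at $k$. We have $W_{t_\nu}(k_\nu)\to W_\infty(k)$. Uniform convergence and the upper semicontinuity of $W_\infty$ then show that every limit point is optimal. Uniqueness gives the claim. In particular, $\varphi_\infty$ is continuous on $(0,\infty)$.

*Step 3: The stationary problem.* Let $k>0$ be a fixed point of $\varphi_\infty$. Since $W_\infty(k)>0$, some consumer has a positive bundle, and his marginal utility determines the support price $p$. Lemma 3 gives $p/\beta\in\partial W_\infty(k)$. Taking $\xi=p/\beta$ in that lemma gives $f_k(k,L)=1/\beta$.

If $k'>k$ were another fixed point, concavity of $W_\infty$ would give $p'\le p$. Then (1) and Lemma 4 would give $f_k(k',L')<f_k(k,L)$, although both equal $1/\beta$.

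Every positive orbit of $\varphi_\infty$ is monotone and bounded. By Steps 1 and 2 it converges to a positive fixed point. Thus $k^s$ exists, is unique, and attracts all positive orbits.

*Step 4: The original problem.* By Step 1 there is $a\in(0,k^s)$ with $k_t\ge a$ infinitely often. Since $\varphi_\infty(a)>a$, we have $\varphi_t(a)\ge a$ for large $t$. By monotonicity, $k_t\in[a,A]$ for all large $t$.

For fixed $N$, the stock $k_{t+N}$ therefore lies between the images of $a$ and $A$ under $\varphi_{t+N-1}\circ\dots\circ\varphi_t$. Step 2 gives

$$\varphi_\infty^N(a)\le\liminf_tk_t\le\limsup_tk_t\le\varphi_\infty^N(A).$$

Letting $N\to\infty$ proves that $k_t\to k^s$. The statement about bundles follows from Step 2. □

The next result shows that (C) cannot be weakened.

**Proposition 3.** *If (C) fails, there is an economy with technology $F$ and a common discount factor that has two positive optimal steady states. Hence $F$ has the turnpike property if and only if it satisfies (C).*

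**Proof.** *Step 1: Two input vectors with the same return to capital.* Suppose that $(D-F_{LL})^{-1}F_{Lk}$ has a negative component at $(k,L)$. Choose $e\gg0$ whose inner product with this vector is negative. Put $w=F_L(k,L)$, $\rho=F_k(k,L)$ and $g=w-DL$. Use (5) with $J=\{1,\dots,n\}$.

By (6), $\pi_\kappa(k,g+\theta e)$ has a positive derivative in $\theta$ at zero. For small $\eta>0$, the Implicit Function Theorem gives $\theta=O(\eta)$ with $\pi_\kappa(k+\eta,g+\theta e)=\rho$. Since $\pi_\kappa$ is strictly decreasing in $\kappa$, we have $\theta>0$.

Set $k'=k+\eta$, $L'=X(k',g+\theta e)$ and $w'=F_L(k',L')$. Writing $\Delta$ for primed minus unprimed quantities, we obtain

$$F_k(k',L')=\rho,\qquad\Delta w_j>D_j\Delta L_j\ \text{ for all }j,\qquad|\Delta L|+|\Delta w|=O(\eta).\tag{8}$$

*Step 2: Allocations.* Fix $0<\delta<\min\{1,\rho\}$ and put $\beta=1/(1-\delta+\rho)$. The stationary consumptions are $C=F(k,L)-\delta k\ge(\rho-\delta)k>0$ and $C'=F(k',L')-\delta k'$. They satisfy

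$$\Delta C-w\cdot\Delta L=(\rho-\delta)\eta+o(\eta).$$

Fix integers $m_j>L_j$. Assign to each consumer of type $j$ the two bundles

$$c=\frac Cm,\quad l=1-\frac{L_j}{m_j},\qquad c'=c+\frac{w_j\Delta L_j}{m_j}+\frac{\Delta C-w\cdot\Delta L}{m},\quad l'=1-\frac{L'_j}{m_j}.$$

For small $\eta$ they are interior, and they add up to the required totals.

*Step 3: Utilities.* For type $j$, put

$$\sigma=\begin{cases}\Delta w_j/2&\text{if }\Delta L_j>0,\\ \Delta w_j&\text{if }\Delta L_j=0,\\ |\Delta w_j|+\eta&\text{if }\Delta L_j<0,\end{cases}\qquad s=w_j-\sigma.$$

By (8), $\sigma$ and $\sigma+\Delta w_j$ are positive, and $\sigma=O(\eta)$. Also, $\Delta w_j-\sigma$ has the sign of $\Delta L_j$, which is that of $l-l'$. We can therefore choose a continuous function $B$ on $\mathbb R_+$, smooth on $(0,\infty)$, with

$$B(0)=0,\quad B'>0>B'',\quad B'(0+)=\infty,\quad B'(l)=2\sigma,\quad B'(l')=\sigma+\Delta w_j.$$

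Let $z=c+sl$ and $z'=c'+sl'$. For small $\eta$ we have $s>0$ and $z'-z=(\rho-\delta)\eta/m+o(\eta)>0$. Put $a=(\log2)/(z'-z)$, and take $0<c_0<\min\{c,c',1/(2a)\}$. Define $G$ and $P$ by $G(0)=P(0)=0$ and

$$G'(x)=2\exp(-a(x-z)),\qquad P'(x)=x^{-1/2}\max\{c_0-x,0\}^2.$$

Give consumers of type $j$ the utility function

$$u(x_1,x_2)=G(x_1+sx_2)+B(x_2)+P(x_1).$$

It satisfies U1 and U2, and $u_{cl}<0$. Since $P''\le-aP'$, we have $u_{cc}\le-au_c$. We also have $u_{cl}=-asG'\ge-au_l$. Together these give U3.

The gradients of $u$ at the two bundles are $2(1,w_j)$ and $(1,w'_j)$. With unit weights, the two allocations are thus supported at $k$ by $2$ and at $k'$ by $1$. In both cases $f_k=1/\beta$. By (2) and Remark 2, both constant paths are optimal. □

We can now count the types of labor for which the hypotheses of LNV are sufficient.

**Proposition 4.** *Fix $n\ge1$ and $\alpha\in(0,1]$. Consider the technologies that satisfy F1–F2, are homogeneous of degree $\alpha$, and have $F_{kL_j}\ge0$ for all $j$. All of them have the turnpike property if and only if $n=1$, or $n=2$ and $\alpha=1$.*

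**Proof.** For $n=1$, Condition (C) is just $F_{kL}\ge0$.

Let $n=2$ and $\alpha=1$, and write $M=-F_{LL}$ and $b=F_{Lk}$. Marginal products are homogeneous of degree zero, so $ML=kb$. The adjugate is linear on $2\times2$ matrices. Hence

$$\det(D+M)\,(D+M)^{-1}b=\operatorname{adj}(D)\,b+\operatorname{adj}(M)\,b=\begin{pmatrix}D_2b_1\\D_1b_2\end{pmatrix}+\frac{\det M}{k}\,L\ \ge0.$$

Since $\det(D+M)>0$, Condition (C) holds.

In the remaining cases, take

$$F=T+(kL_1)^{\alpha/2}+\varepsilon\,(kL_1\cdots L_n)^{\alpha/(n+1)},$$

where $T=(L_1+L_2)^\alpha$ if $\alpha<1$, and $T=\sqrt{(L_1+L_2)L_3}$ if $\alpha=1$. For $\varepsilon>0$ this technology belongs to the class, with all $F_{kL_j}>0$.

Evaluate (4) at $(1,\dots,1)$ with $J=\{1,2\}$ and $D_J$ the identity. Its second component has the sign of $(1+M_{11})b_2-M_{12}b_1$. At $\varepsilon=0$ we have $b_2=0$, $b_1>0$ and $M_{12}>0$. The component is therefore negative for small $\varepsilon>0$, and Proposition 3 applies. □

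**Remark 4.** In the last example, capital attracts workers of type 1. They displace workers of type 2, because both types are subject to the same diminishing returns in $T$. This indirect effect can outweigh the complementarity between capital and type 2.

Proposition 3 adapts the preferences to the technology. The next result fixes standard preferences and shows how much three types of labor can generate by themselves.

**Proposition 5.** *Let $\beta,\delta\in(0,1)$, and let $v$ be a $C^\infty$ function with negative definite Hessian on a neighborhood of $[0,1]^2$. Consider three consumers, one of each of three types, with discount factor $\beta$ and utility $\sqrt c+\sqrt l$. There exist positive weights, a technology $F$, and an increasing affine map $\iota:[0,1]\to(0,\infty)$ such that:*

(i) *$F$ satisfies F1–F2, has constant returns, and has $F_{kL_j}>0$ on $\mathbb R^4_{++}$ for $j=1,2,3$.*

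(ii) *For some constants $a_0$ and $a_1,a_2>0$, and all $x,x'\in[0,1]$,*

$$V(\iota(x),\iota(x'))=a_0+a_1(x/\beta-x')+a_2\,v(x,x').$$

(iii) *If a sequence in $[0,1]$ satisfies $v_2(x_{t-1},x_t)+\beta v_1(x_t,x_{t+1})=0$ for all $t\ge1$, then $(\iota(x_t))$ is the optimal path from $\iota(x_0)$.*

**Proof.** See Appendix B. □

We combine this with a smooth version of the reduced-form constructions of Boldrin and Montrucchio (1986) and Mitra and Sorger (1999). The bound on the discount factor comes from that literature. What is new is that it is attained in the present class of economies.

**Corollary 1.** *Let $h:[0,1]\to[0,1]$ be $C^\infty$, with $\beta\max|h'|^2<1$. In some economy of the kind described in Proposition 5, the optimal policy satisfies $\varphi(\iota(x))=\iota(h(x))$ for all $x\in[0,1]$.*

**Proof.** Extend $h$ smoothly to $\mathbb R$ with $|h'|\le\ell$ and $\beta\ell^2<1$. Choose $\mu>0$ with $1-\mu>(\beta+\mu)\ell^2$, and set

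$$v^0(x,y)=\tfrac12(\beta y^2-x^2)+\tfrac12\min_{\xi\in\mathbb R}\big[(1-\mu)(x-\xi)^2-(\beta+\mu)(y-h(\xi))^2\big].$$

The bracket is coercive in $\xi$, locally uniformly in $(x,y)$. The function $v^0+\frac\mu2(x^2+y^2)$ is a minimum of affine functions, so it is concave.

When $y=h(x)$, the unique minimizer is $\xi=x$, and it is nondegenerate. Hence $v^0$ is smooth near the graph of $h$, and $\nabla v^0=(-x,\beta y)$ on the graph.

Let $\chi$ be a smooth cutoff with compact support in the region where $v^0$ is smooth, equal to one near the graph over $[0,1]$. Let $v^\nu$ be a mollification of $v^0$. Its Hessian is at most $-\mu I$, and $\chi(v^0-v^\nu)\to0$ in $C^2$ as the mollifier shrinks. For a fine mollifier, $v=v^\nu+\chi(v^0-v^\nu)$ therefore satisfies the hypothesis of Proposition 5. Its gradient on the graph is $(-x,\beta y)$, so every orbit of $h$ satisfies the Euler equations in (iii). □

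**Example 1.** For every $\beta\in(0,1)$, the choice $h(x)=x$ gives a continuum of steady states, and $h(x)=1-x$ gives a continuum of two-cycles. The logistic map $4x(1-x)$ is obtained for $\beta<1/16$.

Chaos also occurs for every $\beta$. Choose $1<s<\min\{2,\beta^{-1/2}\}$. The tent map $s\min\{x,1-x\}$ has topological entropy $\log s>0$ (Misiurewicz and Szlenk, 1980). Entropy is lower semicontinuous on continuous interval maps in the uniform topology (Misiurewicz, 1979). Rounding the peak slightly thus gives a smooth map with positive entropy to which Corollary 1 applies.

**Remark 5.** Proposition 5 is an existence result. Its technology and weights depend on $v$, and the interval $\iota([0,1])$ may be short. It makes no claim about calibrated production functions. For a given function satisfying F1–F2, Condition (C) is the test to apply.

## Appendix A

**Proof of Lemma 1.** Write $u=u^i$ and $\lambda=\lambda_{i,t}$. If $\lambda=0$, only zero is demanded. Assume $\lambda>0$.

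(i) U2 excludes bundles with exactly one zero coordinate. The open segment between two distinct maximizers would then lie in $\mathbb R^2_{++}$, contradicting strict concavity.

(ii) Suppose $l'<l$. Then $(c,l)\gg0$. By (i), it gives a positive value of the objective at $(p,w)$, and hence also at $(p',w')$. Therefore $(c',l')\gg0$ as well.

Define $\gamma(z,l)$ by $u(\gamma(z,l),l)=z$. We have $\gamma_l=-u_l/u_c$, and U3 says that $u_l/u_c$ is nondecreasing in $c$. Thus $\gamma_{zl}\le0$.

Put $z=u(c,l)$ and $z'=u(c',l')$. The point $(z,l)$ uniquely maximizes $\Phi(z,l)=\lambda z/p-\gamma(z,l)-wl$, and $(z',l')$ maximizes the analogous function $\Phi'$. We claim that

$$\Phi(z\wedge z',l')+\Phi'(z\vee z',l)-\Phi(z,l)-\Phi'(z',l')\ge0.$$

If $z'\le z$, the left side equals $\lambda(z-z')(1/p'-1/p)+(w-w')(l-l')\ge0$. If $z'>z$, it equals

$$(w-w')(l-l')-\int_z^{z'}\!\!\int_{l'}^{l}\gamma_{zl}\ \ge0.$$

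The rectangle lies in the domain of $\gamma$, because $u(0,\tilde l)<z<z'\le u(c',\tilde l)$ for $\tilde l\in[l',l]$.

It follows that $(z\wedge z',l')$ also maximizes $\Phi$, contradicting (i). This is the lattice argument of Topkis (1978). □

**Proof of Lemma 2.** Put $\bar F=F(A,\bar L)$. Concavity and $F\ge0$ give $w_jL_j\le\bar F$.

Take $i$ with $\lambda_{i,\infty}>0$. Moving from his bundle to $(c_i+1,1)$ raises his expenditure by at most $1+\bar F$. It raises his utility by at least $u^i(A+1,1)-u^i(A,1)$. Hence

$$p\ge\underline p:=\lambda_i\,\frac{u^i(A+1,1)-u^i(A,1)}{1+\bar F}>0.$$

Wages are uniformly bounded. If $L_j\ge1/2$, then $w_j\le2\bar F$. Otherwise, any consumer $i$ of type $j$ has $l_i>1/2$, and $pw_j\le\lambda_{i,t}u^i_l\le2\lambda_iu^i(A,1)$.

Suppose that $F_k$ remains bounded along a sequence of such allocations with $k\to0$. Along a subsequence, $L\to L^0$, and $\nabla F$ converges to a supergradient $(\rho,w^0)$ of $F$ at $(0,L^0)$. By F2, $L^0=0$. Thus $l_i\to1$ and $c_i\to0$ for every $i$.

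The derivatives $u^i_l$ remain bounded. The derivatives $u^i_c$ tend to infinity, since otherwise $u^i$ would have a supergradient at $(0,1)$, contrary to U2. From $w_{j(i)}\le u^i_l/u^i_c$ we obtain $w^0=0$.

Therefore $F(k,L)\le\rho k$ everywhere. This makes $(\rho,0)$ a supergradient at $(0,\bar L)$, contradicting F2. Hence $F_k\to\infty$ uniformly as $k\to0$. □

## Appendix B. Construction of the technology

We prove Proposition 5. Put $R=1/\beta$ and $\rho=R-1+\delta>0$. The function $\omega(x,z)=v(x,Rx+z)$ has negative definite Hessian on an open neighborhood $O$ of the parallelogram

$$K=\{(x,z):x\in[0,1],\ Rx+z\in[0,1]\}.$$

*Step 1: A concave extension.* We use a standard gluing device. Choose finitely many closed disks, each containing $K$ in its interior, whose intersection $K'$ lies in $O$. Let their centers be $\zeta_r$ and their radii $s_r$.

Take a smooth convex function $\vartheta$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$. Put

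$$\psi(\zeta)=\sum_r\vartheta(|\zeta-\zeta_r|^2-s_r^2).$$

This function is convex and vanishes on $K'$. Its Hessian is positive definite off $K'$, and is a constant multiple of the identity outside a compact set.

Let $\chi$ be smooth, equal to one near $K'$, with compact support $S\subset O$. For large $\Lambda$, the function $\hat\omega=\chi\omega-\Lambda\psi$ has negative definite Hessian everywhere. Its mixed derivative has compact support. We can thus fix $d\in(0,1)$ such that

$$\nabla^2\hat\omega\ \text{ is negative definite and }\ 2d\,|\hat\omega_{xz}|<-\hat\omega_{xx}\quad\text{on }\mathbb R^2.\tag{B.1}$$

These properties persist if $\omega$ is replaced by a function sufficiently close to it in $C^2(S)$.

*Step 2: Weights and units.* Let $\varepsilon>0$ be small. Set

$$C^*=R+3+\tfrac d2,\qquad w=(3+d,\,3,\,2),\qquad\tau=(\varepsilon^2,\varepsilon^2,1),\qquad\lambda_j=\frac{2w_j\sqrt{1-\tau_j/2}}{\tau_j}.$$

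Measure labor by $E_j=L_j/\tau_j$. An optimal division of total consumption $C$ yields welfare $(\sum_j\lambda_j^2)^{1/2}\sqrt C$. Choose the unit of the good so that this becomes $2\sqrt{C^*C}$. Neither change of units affects the conclusions of the proposition.

Up to an additive constant, period welfare is now

$$\mathcal U(C,E)=2\sqrt{C^*C}-2C^*-\sum_{j=1}^3\big[w_j(E_j-\tfrac12)+q_j(E_j)\big],$$

where

$$q_j(E_j)=\frac{w_j\tau_j(E_j-\frac12)^2}{\big(\sqrt{1-\tau_j/2}+\sqrt{1-\tau_jE_j}\big)^2}.$$

Write $N=E_1+E_2$, $\kappa=k/N$ and $Z=E_1/N$. We seek a technology

$$F(k,E)=N\,g(\kappa,Z)+H,\qquad H=2\sqrt{2NE_3}+\varepsilon^4\sqrt{kE_3},\tag{B.2}$$

whose indirect utility on $[1,1+\varepsilon]^2$ is

$$\mathcal V(k,y)=R(k-1)-(y-1)+\varepsilon^3\,v\Big(\frac{k-1}\varepsilon,\frac{y-1}\varepsilon\Big).$$

*Step 3: The local form of $g$.* For $(x,z)$ near $S$ and $\varepsilon$ near zero, let $\Omega(\varepsilon,x,z)$ be the smooth solution of $\Omega=\omega(x,z+\varepsilon^2\Omega)$. Then $\Omega=\omega+O(\varepsilon^2)$. The function

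$$Y(k,s)=1+R(k-1)-s+\varepsilon^3\,\Omega\Big(\varepsilon,\frac{k-1}\varepsilon,-\frac s\varepsilon\Big)$$

satisfies $\mathcal V(k,Y(k,s))=s$. Regard

$$\Gamma=\frac{Y(k,\mathcal U(C,E))+C-(1-\delta)k-H}{N}$$

as a function of $(\kappa,Z,N,E_3,C)$. It is the value that $g$ must take for the allocation to yield exactly the welfare prescribed by $\mathcal V$. Substituting, and using the definition of $C^*$, gives

$$\Gamma=\rho\kappa+2+dZ+\frac{Q+q_1+q_2-\varepsilon^4\sqrt{kE_3}+\varepsilon^3\Omega}{N},$$

where

$$Q=(\sqrt C-\sqrt{C^*})^2+(\sqrt N-\sqrt{2E_3})^2+q_3(E_3).$$

The function $Q$ has a nondegenerate minimum, equal to zero, at $(N,E_3,C)=(1,\frac12,C^*)$. Let $Q_0$ be its quadratic part there.

Change variables by

$$\kappa=1+\varepsilon x,\qquad Z=\tfrac12+\varepsilon z/d,\qquad(N,E_3,C)=(1,\tfrac12,C^*)+\varepsilon^2\eta.\tag{B.3}$$

For $(x,z)$ near $S$ and $\eta$ in any fixed bounded set, we have the following expansions, with remainders that are smooth at $\varepsilon=0$:

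- $Q=\varepsilon^4Q_0(\eta)+O(\varepsilon^6)$.
- $q_1+q_2-\varepsilon^4\sqrt{kE_3}$ equals $\varepsilon^4$ times a function of $z$, plus $O(\varepsilon^5)$.
- The arguments $((k-1)/\varepsilon,\,-\mathcal U/\varepsilon)$ of $\Omega$ equal $(x,z)$, plus $\varepsilon$ times a linear function of $\eta$, plus $O(\varepsilon^2)$.

Consequently,

$$\Gamma=\rho\kappa+2+dZ+\varepsilon^3\omega(x,z)+\varepsilon^4\,\Theta(\varepsilon,x,z,\eta),$$

where $\Theta$ is smooth and $\Theta(0,x,z,\cdot)$ is $Q_0$ plus an affine function.

Since $Q_0$ is positive definite, the Implicit Function Theorem and compactness give a smooth critical point $\eta(\varepsilon,x,z)$ of $\Theta(\varepsilon,x,z,\cdot)$, for small $\varepsilon$ and all $(x,z)$ near $S$. Put

$$\omega_\varepsilon(x,z)=\omega(x,z)+\varepsilon\,\Theta(\varepsilon,x,z,\eta(\varepsilon,x,z)).$$

Then $\omega_\varepsilon\to\omega$ in $C^2(S)$. Hence $\hat\omega_\varepsilon=\chi\omega_\varepsilon-\Lambda\psi$ satisfies (B.1) for small $\varepsilon$.

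*Step 4: The global technology.* On $[\frac12,\frac32]\times[\frac14,\frac34]$, define

$$g(\kappa,Z)=\rho\kappa+2+dZ+\varepsilon^3\hat\omega_\varepsilon(x,z),$$

with $(x,z)$ as in (B.3). For small $\varepsilon$ this function is positive. Outside an $O(\varepsilon)$-neighborhood of $(1,\frac12)$ it has the form $a(\kappa)+b(Z)$. Here $a$ and $b$ are strictly concave quadratics that tend to $\rho\kappa+1$ and $1+dZ$ as $\varepsilon\to0$.

The limiting lines are positive on $\mathbb R_+$ and $[0,1]$, respectively. For small $\varepsilon$ we can therefore extend $a$ and $b$ to continuous nonnegative functions on these sets, smooth in the interior, so that:

- $a'>0>a''$, $a'(0+)=\infty$, and $a(\kappa)=b_0+b_1\sqrt\kappa$ for large $\kappa$, with $b_1>0$;
- $b''<0$, $b'(0+)=+\infty$ and $b'(1-)=-\infty$.

Set $g=a+b$ outside the rectangle. Then $g\ge0$, and its Hessian is negative definite on $(0,\infty)\times(0,1)$.

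The function $Ng(k/N,E_1/N)$ is concave and homogeneous of degree one, and it extends continuously by zero to $N=0$. It is nondecreasing, because it is concave and nonnegative on the orthant. Adding $H$ gives a constant returns technology satisfying F1, with $F_k\to0$ as $k\to\infty$.

At each nonzero boundary point, one of the two concave terms of (B.2) has an infinite slope:

- If $N>0$ and $kE_1E_2=0$, this comes from $a$ or $b$.
- If $N=0<k$, it comes from $Na(k/N)\sim b_1\sqrt{kN}$.
- In the remaining cases exactly one of $N$ and $E_3$ vanishes, and it comes from $H$.

Thus F2 holds.

Finally, $F_{kE_3}>0$, and

$$NF_{kE_1}=-\kappa g_{\kappa\kappa}+(1-Z)g_{\kappa Z},\qquad NF_{kE_2}=-\kappa g_{\kappa\kappa}-Zg_{\kappa Z}.$$

Wherever $g_{\kappa Z}\ne0$ we have $\kappa\ge\frac12$, and (B.1) gives $|g_{\kappa Z}|<-\frac12g_{\kappa\kappa}$. Both expressions are therefore positive everywhere. This proves (i).

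*Step 5: Optimality.* Let $(x,z)\in\operatorname{int}K'$, and consider the point (B.3) with $\eta=\eta(\varepsilon,x,z)$. On $K'$ we have $\hat\omega_\varepsilon=\omega_\varepsilon$, so $g$ is the critical value of $\Gamma$ with respect to $(N,E_3,C)$. It follows that

$$N(\Gamma-g)=Y(k,\mathcal U(C,E))+C-f(k,E)$$

vanishes at this point, together with all its first derivatives.

Put $y=f(k,E)-C$ and $p=-\mathcal V_y(k,y)=1+O(\varepsilon^2)>0$. Since $Y_s=-1/p$ and $Y_k=\mathcal V_k/p$, we obtain

$$\mathcal U=\mathcal V(k,y),\qquad\mathcal U_C=p,\qquad\mathcal U_{E_j}=-pf_{E_j},\qquad\mathcal V_k=pf_k.$$

Hours $\tau_jE_j$ lie in $(0,1)$ for small $\varepsilon$. By concavity, the allocation is supported at $k$ by $p$. By (2), $V(k,y)$ equals $\mathcal V(k,y)$ plus the constant omitted in Step 2, and $\nabla\mathcal V(k,y)\in\partial V(k,y)$.

The continuous map

$$(x,z)\mapsto\Big(\frac{k-1}\varepsilon,\ \frac{y-1-R(k-1)}\varepsilon\Big)$$

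converges uniformly to the identity as $\varepsilon\to0$. Since $K\subset\operatorname{int}K'$, Brouwer's theorem shows that the image of $\operatorname{int}K'$ contains $K$ for small $\varepsilon$. Thus every $(k,y)\in[1,1+\varepsilon]^2$ arises in this way. This proves (ii), with $\iota(x)=1+\varepsilon x$ in the chosen unit.

For a sequence as in (iii), put $k_t=\iota(x_t)$. Since $\beta R=1$,

$$\mathcal V_y(k_{t-1},k_t)+\beta\,\mathcal V_k(k_t,k_{t+1})=0\qquad\text{for all }t\ge1.$$

The gradients of $\mathcal V$ along the path are bounded, and they are supergradients of $V$ on its whole domain. By Remark 2, the path is optimal among all feasible paths. By Lemma 3, it is the only optimal path. □
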